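# Monotone acceleration of batch gradient training with smoothing L₁ regularization for losses with a uniformly continuous Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for regularized training with adaptive momentum rest on the error decreasing at every epoch. Standard accelerated methods, including those called monotone, may evaluate points at which the error has risen. This paper studies how fast training can be when no evaluated point may be worse than its predecessor. The setting is deterministic first-order methods in arbitrary dimension. The Hessian of the loss has eigenvalues in $[-\mu,L]$ and a known concave modulus of continuity $\omega\le 2L$.

For a convex loss with an L₁ or smoothing L₁ penalty and an initial sublevel set of radius $R$, an adaptive momentum method with this property has error $O(LR^2/N^2+R^2\omega(R/N)/N)$ after $N$ epochs. A Lipschitz Hessian therefore gives Nesterov's rate $N^{-2}$. The bound is optimal in the penalty-free case.

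For a nonconvex loss with initial gap $\Delta$ and small $\varepsilon$, the optimal cost of reaching an $\varepsilon$-stationary point is of order $(\theta+\sqrt{L\min\{\mu,\theta\}})\Delta/\varepsilon^2$, where $\theta=\omega(\varepsilon/\theta)$. This holds when there is no separate penalty, and for every L₁ or smoothing L₁ penalty when $\mu\le\theta$. When no modulus is assumed, the exact trade-off between epochs and violations of monotonicity is determined up to constants.

**Keywords:** Monotonicity, Adaptive momentum, Smoothing L₁ regularization, Feedforward neural network, Oracle complexity.

## 1. Introduction

Feedforward neural networks are often trained by batch gradient descent on a regularized error. An L₁ penalty removes redundant weights, and momentum is added to shorten training. Mohamed and Albadrani [1] combine a smoothing L₁ penalty with the adaptive momentum of [2, 3], in search of an effective acceleration method for L₁ regularization. Their convergence proof begins by showing that the error never increases. To secure this, the momentum is kept shorter than the gradient step [1, Equation 32], and no improvement in rate is proved.

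Accelerated methods use a momentum much longer than the gradient step, and they can overshoot. The question is whether any rule can accelerate while keeping the monotonicity required in [1]: the error must be nonincreasing along **all points at which the loss is evaluated**. The same requirement arises whenever evaluating a set of weights means putting it to use.

The answer depends on how far ahead the loss can be predicted. If the Hessian has modulus of continuity $\omega$, a short descent step predicts the gradient along its line to accuracy $\varepsilon$ over the distance $r$ given by $r\omega(r)=\varepsilon$. Within that distance, an overshoot can be detected and the momentum corrected without visiting the bad point. For a nonconvex loss, the resulting cost is only an additive term $\Delta/(\varepsilon r)$ on top of the accelerated complexity. A lower bound shows that every deterministic monotone method pays this term in high dimension.

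Thus bounds on second derivatives alone, the kind of hypothesis used in [1], allow no monotone acceleration in the worst case. A Lipschitz Hessian, which sigmoid networks have on bounded sets, does allow it.

Section 2 reviews earlier work. Section 3 gives the model, the method and the theorems. Section 4 applies them to networks, Section 5 discusses their scope, and Section 6 concludes. The proofs are in Appendix II.

## 2. Literature review

Shao and Zheng [2], Fan et al. [3] and Mohamed and Albadrani [1] establish monotonicity and convergence for adaptive momentum, without accelerated rates. Nesterov's method [4] has the optimal convex rate $N^{-2}$ but is not a descent method. Beck and Teboulle [5] and Li and Lin [6] obtain a monotone sequence by discarding bad trial points after evaluating them. The restart rules of O'Donoghue and Candès [7] also react after an overshoot. Kornowski and Shamir [8] show that very long steps in a prescribed schedule can cause large errors.

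For nonconvex problems without a monotonicity requirement, the complexity $\sqrt{L\mu}\,\Delta/\varepsilon^2$ is obtained in [9, 10], up to logarithms in some versions. A Lipschitz Hessian gives the rate $\varepsilon^{-7/4}$ [9, 11]. Carmon et al. [12] proved nearly matching lower bounds. Zhou [13] closed the gap for deterministic methods, and Zhang et al. [14] for randomized ones. For constrained problems, higher smoothness does not improve the exponent 2 [15]. The unrestricted bound in Theorem 1 is included for comparison and is not claimed as a main contribution.

Several tools below are borrowed:

- Estimating curvature by a gradient difference along the search direction appears in Møller's training method [16].
- The inertial proximal step is of the type in [17], and learning from a failed trial goes back to null steps [18].
- Lemma III adapts the Newton–Krylov approach of [19].
- The lower bounds use resisting oracles [20], chains with an on-site potential [12], and quadratic blocks that delay a chain [13, 21].

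The contribution is the accelerated rates under monotonicity of every evaluation, together with the matching lower bounds. I know of no earlier publication that gives them.

## 3. Methodology

### 3.1 Network, error function and cost

The three-layer network of [1] has loss

$$C(w)=\tfrac12\sum_l\big(O^l-h(w_0\cdot H(U\xi^l))\big)^2 .$$

Here $(\xi^l,O^l)$ are the samples, $w=(w_0,U)$, and $H$ applies the transfer function $h$ to each coordinate. More generally, let $C$ be any twice continuously differentiable loss, and put

$$E=C+P,\qquad P(w)=\lambda\sum_i f_\gamma(w_i),\qquad \lambda,\gamma\ge0. \tag{1}$$

The function $f_\gamma(t)$ equals $|t|$ for $|t|\ge\gamma$, and $-t^4/(8\gamma^3)+3t^2/(4\gamma)+3\gamma/8$ otherwise. It is convex and 1-Lipschitz, and $f_\gamma(t)\ge|t|$. The case $\gamma=0$ is the ordinary L₁ penalty.

An *epoch* is one evaluation of $(C,\nabla C)$. A method starts with an evaluation at a given $w^0$ and chooses $w^1,w^2,\dots$ deterministically from earlier answers. It knows $P$ and the parameters in Section 3.3, and it may stop.

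Epoch $k$ is a *setback* if $E(w^k)>\min_{i<k}E(w^i)$. A method is *monotone* if it has no setback on any admissible problem. A point $w$ is *$\varepsilon$-stationary* if $\operatorname{dist}(0,\partial E(w))\le\varepsilon$.

Norms are Euclidean. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### 3.2 Adaptive momentum with a secant test

Let $L,\mu,\omega$ be as in Assumptions 1 and 2 below, and put $\eta=1/(2L)$. From weights $x$ and momentum $M$, form

$$y=\operatorname{prox}_{\eta P}\big(x-\eta\nabla C(x)+M\big),\quad v=y-x,\quad e=v-M,\quad \zeta=-\nabla C(x)-e/\eta. \tag{2}$$

Here $\operatorname{prox}_{\eta P}(u)$ minimizes $P(z)+|z-u|^2/(2\eta)$, so $\zeta\in\partial P(y)$. It is computed one weight at a time. Each of the following steps returns new weights $x^+$ and a correction $\hat s$ for the momentum.

**Monotone step.** Put $b=P(x)-P(y)-\nabla C(x)\cdot v$. If $b\le0$, evaluate nothing and return $x^+=x$, $\hat s=-e/\eta$.

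Otherwise put $t=\min\{1,b/(L|v|^2)\}$, evaluate at $x_t=x+tv$, and set

$$\hat g=\nabla C(x)+\frac{\nabla C(x_t)-\nabla C(x)}{t},\qquad \hat s=\hat g+\zeta+\mu v, \tag{3}$$

$$\hat E=C(x)+\tfrac12(\nabla C(x)+\hat g)\cdot v+P(y)+\tfrac12\omega(|v|)|v|^2 .$$

If $t<1$ and $\hat E\le E(x_t)$, evaluate at $y$ and return $x^+=y$. Otherwise return $x^+=x_t$.

**Trial step.** This step is used only when setbacks are allowed. Evaluate at $y$ and put $\hat s=\nabla C(y)+\zeta+\mu v$. If $E(y)\le E(x)$, return $x^+=y$. Otherwise the step is *rejected* and $x^+=x$.

### 3.3 Assumptions and theorems

**Assumption 1.** $-\mu I\preceq\nabla^2C\preceq LI$, where $0\le\mu\le L$ and $L>0$.

**Assumption 2.** $\|\nabla^2C(u)-\nabla^2C(v)\|\le\omega(|u-v|)$ for $u\ne v$. The function $\omega:(0,\infty)\to(0,2L]$ is nondecreasing and concave, and either $\omega(0+)=0$ or $\omega\equiv2L$.

The choice $\omega\equiv2L$ adds nothing to Assumption 1. For $\sigma>0$, define $r(\sigma)$ and $\theta(\sigma)$ by

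$$r(\sigma)\,\omega(r(\sigma))=\sigma,\qquad \theta(\sigma)=\omega(r(\sigma)). \tag{4}$$

Both are nondecreasing, and concavity gives $r(c\sigma)\ge\sqrt c\,r(\sigma)$ for $c\ge1$. Write $\theta=\theta(\varepsilon)$ and $\bar\mu=\min\{\mu,\theta\}$. For a $\rho$-Lipschitz Hessian, $\omega(t)=\min\{\rho t,2L\}$ and $\theta=\min\{\sqrt{\rho\varepsilon},2L\}$.

**Assumption 3.** $\mu>0$, $E(w^0)-\inf E\le\Delta$, and $\Delta\ge c_0\,\varepsilon^2L^{1/2}\bar\mu^{-3/2}$, where $c_0$ is a sufficiently large absolute constant.

With the other parameters fixed, the last inequality holds for all sufficiently small $\varepsilon$.

Let $N(\varepsilon,m)$ be the least number of epochs within which some method with at most $m$ setbacks is guaranteed to evaluate an $\varepsilon$-stationary point. The guarantee must hold for all dimensions, losses and initial weights satisfying Assumptions 1–3.

**Theorem 1 (nonconvex loss).** *Under Assumptions 1–3, for all $\lambda,\gamma\ge0$,*

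$$\big(\theta+\sqrt{L\bar\mu}\big)\frac{\Delta}{\varepsilon^2}\ \lesssim\ N(\varepsilon,0)\ \lesssim\ \big(\theta+\sqrt{L\mu}\big)\frac{\Delta}{\varepsilon^2}. \tag{5}$$

*If $\lambda=0$ or $\mu\le\theta$, then*

$$N(\varepsilon,0)\asymp\big(\theta+\sqrt{L\bar\mu}\big)\frac{\Delta}{\varepsilon^2},\qquad N(\varepsilon,\infty)\asymp\sqrt{L\bar\mu}\,\frac{\Delta}{\varepsilon^2}. \tag{6}$$

*In these cases monotonicity costs only a constant factor exactly when $\theta\lesssim\sqrt{L\mu}$.*

**Theorem 2 (convex loss).** *Let Assumptions 1 and 2 hold with $\mu=0$. Suppose that $\{E\le E(w^0)\}$ lies within a known distance $R$ of a minimizer. For all $\lambda,\gamma\ge0$ and $N\ge1$, a monotone method reaches within $N$ epochs a point $w$ with*

$$E(w)-\min E\ \lesssim\ \frac{LR^2}{N^2}+\frac{R^2\,\omega(R/N)}{N}. \tag{7}$$

*For $\lambda=0$, no monotone method has a dimension-free guarantee of smaller order.*

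**Theorem 3 (no modulus).** *Under Assumptions 1–3 with $\omega\equiv2L$, for all $\lambda,\gamma\ge0$ and all integers $m\ge0$,*

$$N(\varepsilon,m)\asymp\left(\sqrt{L\mu}+\frac{L}{1+m\varepsilon^2/(\mu\Delta)}\right)\frac{\Delta}{\varepsilon^2}. \tag{8}$$

### 3.4 Algorithm description

Training proceeds in cycles. Appendix II specifies the inputs used for each theorem.

**Algorithm 1. One momentum cycle**

- **Input.** Weights $x_0$, a tolerance $\sigma>0$, and $A\ge1/L$ with $\mu A\le1$. For trial steps, also an integer $1\le T\le\sqrt{LA}$.
- **Initialization.** Set $x=x_0$ and $M=0$. Put $n=\lceil2\sqrt{LA}+48A\theta(\sigma)\rceil$ for monotone steps, or $n=\lceil2\sqrt{LA}+2LA/T\rceil$ for trial steps.
- **Training.** Repeatedly take a step of the chosen kind and set $x\leftarrow x^+$, $M\leftarrow M-\alpha\hat s$. Use $\alpha=A/(nT)$ after a rejected trial step, and $\alpha=A/n^2$ after any other step.
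- **Termination.** Stop with *success* if $E(x)\le E(x_0)-A\sigma^2$. Otherwise stop when the coefficients $\alpha$ sum to at least $A/n$.

A cycle has at most $n$ unrejected steps and at most $T$ rejected ones. It uses at most $2n$ epochs.

## 4. Results

The results in this section are consequences of the theorems. No simulations are reported.

### 4.1 Three-layer networks

Let $h$ be three times continuously differentiable and $\lambda>0$. Choose a nonnegative $\tilde C$ with bounded second and third derivatives that equals the network loss on the ball $|w|\le1+E(w^0)/\lambda$. Multiplying $C$ by a smooth cutoff gives one. Let $L$, $\mu>0$ and $\rho$ be valid constants for $\tilde C$, and take $\Delta=E(w^0)$.

A monotone run on $\tilde C+P$ evaluates only points with $\lambda|w|\le E(w^0)$. It is therefore a run on the network itself, and boundedness of the weights need not be assumed. For small $\varepsilon$, Equation 5 gives a monotone method using

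$$O\big(\Delta\sqrt{L\mu}\,\varepsilon^{-2}+\Delta\sqrt\rho\,\varepsilon^{-3/2}\big)$$

epochs. This bound has no factor $1/\gamma$ and includes the unsmoothed penalty. The corresponding bound for proximal gradient descent is $O(\Delta L\varepsilon^{-2})$.

If $\gamma>0$, the penalty may instead be absorbed into the loss, because $0\le f_\gamma''\le3/(2\gamma)$ and $f_\gamma''$ is $3/\gamma^2$-Lipschitz. For small $\varepsilon$, Equation 6 then gives a monotone method using

$$O\big(\Delta\,(L+\lambda/\gamma)^{1/2}(\rho+\lambda/\gamma^2)^{1/4}\,\varepsilon^{-7/4}\big)$$

epochs.

### 4.2 The role of regularity

Table 1 evaluates Theorem 2 for three moduli. On the Hölder scale, the rate $N^{-2}$ is recovered exactly when the Hessian is Lipschitz.

**Table 1.** Optimal monotone error for convex losses, $\lambda=0$

| Hessian | Order of the error after $N$ epochs |
|---|---|
| Bounded only | $LR^2/N$ |
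| $\nu$-Hölder with constant $\rho$ | $LR^2/N^2+\min\{LR^2/N,\ \rho R^{2+\nu}/N^{1+\nu}\}$ |
| $\rho$-Lipschitz | $\min\{LR^2/N,\ (LR^2+\rho R^3)/N^2\}$ |

## 5. Discussion

Solving a fresh quadratic model at each point, as in Lemma III, costs about $\sqrt{L\theta}\,\Delta/\varepsilon^2$ epochs. When $\mu\ll\theta\ll L$, the optimum in Equation 6 is much smaller. The saving comes from carrying one momentum through many regions in which the loss is predictable.

Without a modulus, Theorem 3 shows that acceleration must be paid for with setbacks. When $L/\mu$ is large, any method with the optimal unrestricted complexity has, on some problem, a number of setbacks of the same order as that complexity.

The results have the following limits:

- The methods assume exact arithmetic and known constants.
- The lower bounds concern deterministic methods in high dimension.
- The hard losses are not claimed to be network losses. For $\lambda>0$ they are unbounded below, although $E$ is bounded below.
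- Equation 5 leaves a gap when $\lambda>0$ and $\theta<\mu$. The barrier in [15] suggests that Equation 6 should not extend to every nonsmooth penalty.

## 6. Conclusion and future work

A monotone error is compatible with accelerated L₁-regularized training when the Hessian of the loss has a known modulus of continuity tending to zero. The cost of monotonicity is an additive term fixed by that modulus, and this term is unavoidable for deterministic methods in high dimension. Open questions include the exact complexity with both a nontrivial modulus and a positive number of setbacks, and lower bounds for randomized methods.

## Appendix I

| Symbol | Description |
|---|---|
| $C,\ P,\ E$ | Loss, penalty, error |
| $L,\ \mu,\ \omega$ | Curvature bounds and modulus of the Hessian |
| $r,\ \theta$ | Prediction distance and variation of curvature over it |
| $N,\ m$ | Numbers of epochs and setbacks |

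## Appendix II

Lemmas I–III give the upper bounds. Lemmas IV–VI give the nonconvex lower bounds.

**Lemma I.** *For each step of Section 3.2 there are a number $Y$ and a vector $s$ such that*

$$Y+\frac\eta2|s|^2+\frac{|e|^2}{2\eta}\le E(x)+s\cdot M, \tag{9}$$

$$Y+s\cdot(z-y)\le E(z)+\frac\mu2|z-x|^2\quad\text{for all }z. \tag{10}$$

*For a trial step, $Y=E(y)$ and $s=\hat s$. A monotone step increases the error at none of its evaluations. If $|M|\le\beta$ and $\delta=2\beta\,\omega(2\beta)$, it also satisfies*

$$|\hat s-s|\le\delta,\qquad E(x^+)\le Y+2\beta\delta. \tag{11}$$

**Proof.** First take $Y=E(y)$ and $s=\nabla C(y)+\zeta+\mu v$. The function $C_x=C+\frac\mu2|\cdot-x|^2$ is convex with $1/\eta$-Lipschitz gradient, and $s\in\partial(C_x+P)(y)$. This gives Equation 10.

The standard inequality for smooth convex functions [4, Theorem 2.1.5] reads

$$C_x(x)\ge C_x(y)-\nabla C_x(y)\cdot v+\tfrac\eta2|\nabla C_x(y)-\nabla C_x(x)|^2 .$$

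The gradient difference is $s+e/\eta$. Adding $P(x)\ge P(y)-\zeta\cdot v$ and substituting $v=M+e$ gives Equation 9.

For a monotone step, convexity of $P$ gives

$$b\ge-(\nabla C(x)+\zeta)\cdot v=e\cdot v/\eta. \tag{12}$$

If $b\le0$, take instead $Y=E(x)-b$ and $s=\hat s=-e/\eta$. Equation 12 is then Equation 9. Equation 10 follows by linearizing $C$ at $x$ and $P$ at $y$. Equation 11 holds because $Y\ge E(x)$.

Let $b>0$. Then $E(x_t)\le E(x)-tb+Lt^2|v|^2/2<E(x)$. If $t=1$, then $x^+=y$ and $\hat s=s$.

If $t<1$, Equation 12 gives $L|v|^2>2L(|v|^2-M\cdot v)$, so $|v|<2|M|$. Moreover,

$$s-\hat s=\int_0^1\big(\nabla^2C(x+uv)-\nabla^2C(x+utv)\big)v\,du,$$

which has norm at most $\omega(|v|)|v|\le\delta$.

Both $2(C(y)-C(x)-\nabla C(x)\cdot v)$ and $(\hat g-\nabla C(x))\cdot v$ are averages of $v^\top\nabla^2C\,v$ over points of $[x,y]$. They differ by at most $\omega(|v|)|v|^2$, so

$$E(y)\le\hat E\le E(y)+\omega(|v|)|v|^2 .$$

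If $y$ is evaluated, then $E(y)\le\hat E\le E(x_t)$. If it is not, then $E(x_t)<\hat E\le Y+2\beta\delta$. ∎

A trial step with $M=0$ is a proximal gradient step. By Equation 9 it is never rejected. Since $s-\mu e\in\partial E(y)$, it satisfies

$$|y-x|^2\le2\eta\,(E(x)-E(y)),\qquad \operatorname{dist}(0,\partial E(y))^2\le\frac4\eta\,(E(x)-E(y)). \tag{13}$$

In particular, $N(\varepsilon,0)\lesssim L\Delta/\varepsilon^2$.

**Lemma II.** *There is an absolute constant $c_1\ge1$ such that, if a cycle ends at $\bar x$ without success, then*

$$E(\bar x)\le E(z)+c_1\big(A\sigma^2+|z-\bar x|^2/A\big)\quad\text{for all }z. \tag{14}$$

**Proof.** Put $D=A\sigma^2$, $\alpha_0=A/n^2$ and $\beta=2A\sigma/n$. The choice of $n$ gives $\alpha_0\le\eta/2$ and $n\lesssim LA$.

For monotone steps, $2\beta\le r(\sigma)/12$, so $\delta\le\sigma/12$ in Equation 11. For trial steps, Equation 11 holds with $\delta=0$. In both cases

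$$n(3\beta\delta+\alpha_0\delta^2)\le D. \tag{15}$$

*The momentum stays bounded.* Let $\mathcal H=E(x)+|M|^2/(2\alpha_0)$. Consider an unrejected step with $|M|\le\beta$. Equations 9 and 11, with $|\hat s|^2\le2|s|^2+2\delta^2$, give

$$\mathcal H^+-\mathcal H\le Y+2\beta\delta-E(x)-\hat s\cdot M+\frac{\alpha_0}2|\hat s|^2\le-\frac{|e|^2}{2\eta}+3\beta\delta+\alpha_0\delta^2 .$$

On a rejected step, Equation 9 gives $2\eta\,s\cdot M\ge\eta^2|s|^2+|e|^2$. It follows that $|e|\le|M|$. Since $A/(nT)\le\eta$, it also follows that $|M|$ does not increase.

Throughout the cycle, $E(x)>E(x_0)-D$. By induction and Equation 15,

$$\frac{|M|^2}{2\alpha_0}+\sum_{\text{unrejected}}\frac{|e|^2}{2\eta}\le2D .$$

The induction closes because $4\alpha_0D=\beta^2$.

*The path is short.* Index the steps by $k=0,1,\dots$. By the Cauchy–Schwarz inequality and $T\le n$,

$$\Lambda:=\sum_k|v_k|\le3n\beta+\sqrt{4\eta Dn}\lesssim A\sigma .$$

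Each $x_{k+1}$ lies on $[x_k,y_k]$. Hence all these points are within $\Lambda$ of $x_0$, and $\sum_k|y_k-y_{k-1}|\le2\Lambda$, where $y_{-1}=x_0$.

*Averaging.* Let $\bar M$ be the final momentum. Since $\alpha_k\hat s_k=M_k-M_{k+1}$ and $M_0=0$, summation by parts gives

$$\sum_k\alpha_k\hat s_k\cdot(y_k-z)=\bar M\cdot(z-x_0)+\sum_k(M_k-\bar M)\cdot(y_k-y_{k-1})\le\beta|z-x_0|+4\beta\Lambda .$$

Average Equation 10 with the weights $\alpha_k$, whose sum is at least $A/n$. Equation 11 gives $Y_k\ge E(x_0)-2D$ and $|s_k-\hat s_k|\le\sigma$. Therefore

$$E(x_0)-E(z)\le2D+3\sigma|z-x_0|+9\sigma\Lambda+\tfrac\mu2(|z-x_0|+\Lambda)^2 .$$

Equation 14 follows from $E(\bar x)\le E(x_0)$, $|\bar x-x_0|\le\Lambda\lesssim A\sigma$ and $\mu\le1/A$. ∎

**Lemma III.** *Let $\lambda=0$, $\omega(0+)=0$ and $\theta\le L$. From a point $x$ with $|\nabla C(x)|>\varepsilon$, one can reach in $O(\sqrt{L/\theta})$ monotone epochs a point that is $\varepsilon$-stationary or has loss at most $C(x)-\varepsilon^2/(144\theta)$.*

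**Proof.** Put $g=\nabla C(x)$, $H=\nabla^2C(x)$, $r=\varepsilon/\theta$, $k=\lceil\sqrt{L/\theta}\rceil+1$ and $u_1=g/|g|$.

*Measuring the Hessian.* For a small $t>0$, evaluate at $z_0=x-tg$. For $i=1,\dots,k$, evaluate at $z_i=x-(i+1)tg+t|g|u_i/4$ and put

$$b_i=\frac4{t|g|}\big[\nabla C(z_i)-g-(i+1)(\nabla C(z_0)-g)\big].$$

Let $u_{i+1}$ be the normalized component of $b_i$ orthogonal to $u_1,\dots,u_i$. Stop early if this component vanishes.

All these points are within $(k+2)t|g|$ of $x$. Each move has length at most $2t|g|$ and inner product at most $-t|g|^2/2$ with $g$. Also,

$$|b_i-Hu_i|\le8(k+2)\,\omega\big((k+2)t|g|\big).$$

Thus $t$ can be fixed in advance so that every move decreases $C$, the total decrease is less than $\theta\varepsilon^2/(144L^2)$, and $|b_i-Hu_i|\le\theta/\sqrt{2k}$.

Extend the $u_i$ to an orthonormal basis. For each computed $b_i$ and each $j\ge i$, replace the entries $(i,j)$ and $(j,i)$ of $H$ by $u_j\cdot b_i$. The resulting symmetric matrix $\tilde H$ is within $\theta$ of $H$ in Frobenius norm.

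Let $V$ be the span of those $u_i$ for which $b_i$ was computed. For these indices, $\tilde Hu_i$ is known and lies in the span of $u_{i-1},u_i,u_{i+1}$. Hence $V$ contains $g,\tilde Hg,\dots,\tilde H^{k-1}g$. This remains true after an early stop, since $V$ is then invariant.

*Choosing the step.* Put $Q(v)=g\cdot v+\frac12v^\top(\tilde H+4\theta I)v$. Its Hessian has norm at most $6L$. If $|v|\le r/12$ and $Q(v)\le0$, Taylor's formula gives

$$C(x+v)\le C(x)-\theta|v|^2,\qquad |\nabla C(x+v)|\le|\nabla Q(v)|+\varepsilon/2. \tag{16}$$

If some $v\in V$ has $|v|=r/12$ and $Q(v)\le0$, use it. It gives the claimed decrease.

Otherwise the compression $B$ of $\tilde H+4\theta I$ to $V$ is positive definite, and $\{v\in V:Q(v)\le0\}$ lies in the ball of radius $r/12$. Put $v^*=-B^{-1}g$. Define the polynomial $\Pi$ of degree $k-1$ by

$$\Pi(6L\sin^2\varphi)=\Big(\frac{\sin k\varphi}{k\sin\varphi}\Big)^2 .$$

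Then $\Pi(0)=1$, and on $[0,6L]$ we have $0\le\Pi(u)\le1$ and $u\Pi(u)\le6L/k^2$.

Use $v=(I-\Pi(B))v^*$, which satisfies $Q(v)\le0$. This vector is a polynomial of degree at most $k-2$ in $B$ applied to $g$, so

$$\nabla Q(v)=g+Bv=-B\Pi(B)v^* .$$

Its norm is at most $Lr/(2k^2)\le\varepsilon/2$. By Equation 16, $x+v$ is $\varepsilon$-stationary.

In both cases $|v|\ge\varepsilon/(12L)$; in the second, this follows from $|Bv|\ge|g|-\varepsilon/2$. Equation 16 therefore puts $C(x+v)$ below the loss at every measuring point. ∎

**The hard function.** Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=0$, $\chi=1$ on $(-\infty,-1]\cup[1,2]$, and $\chi=0$ on $[3,\infty)$. Take integers $K\ge1$ and $J\ge192K$, and a real $q\ge1$. Put $Z=6Kq$ and define

$$G(x)=\sum_{j=1}^J\big[\psi_j(x_{j-1}-x_j)+\phi(x_j)\big],\qquad \phi(t)=\frac1K\int_t^\infty\chi(u/Z)\,du, \tag{17}$$

where $x_0=2Z$ is a constant. Two kinds of links $\psi_j$ are used.

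- *Slack links:* $\psi_j(t)=\psi(t-h_j)$ with $h_j\in[q,2q]$. Here $\psi$ is a fixed smooth convex function that vanishes on $(-\infty,0]$ and has slope 96 on $[1,\infty)$. In particular, $\psi(t)\ge96(t-1)$.
- *Quadratic links:* $\psi_j(t)=t^2/4$, with $K=q=1$.

Both kinds satisfy $\psi_j'(0)=0$, $\psi_j'(q)\le1/2$ and $\psi_j'(3q)\ge1$. Since $\phi(0)\le18q$ and each term involves at most two neighbouring coordinates,

$$G\ge0,\qquad G(0)\le24qJ,\qquad -\frac{O(1)}{K^2q}I\preceq\nabla^2G\preceq O(1)I, \tag{18}$$

$$\|\nabla^2G(x)-\nabla^2G(x')\|\lesssim\min\{1,|x-x'|\}. \tag{19}$$

**Lemma IV.** *If $x_J=0$, then $|\nabla G(x)|\ge1/(10\sqrt K)$.*

**Proof.** Put $p_j=\psi_j'(x_{j-1}-x_j)$ and $p_{J+1}=0$. Then $\partial_jG=p_{j+1}-p_j-\chi(x_j/Z)/K$. For $1\le a<b\le J+1$, summation gives

$$\sqrt{b-a}\,|\nabla G|\ge p_a-p_b+\frac1K\sum_{a\le j<b}\chi(x_j/Z). \tag{20}$$

Let $i\ge0$ be the last index with $x_i\ge2Z$.

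Suppose that $p_j<1$ for all $j>i$. Each drop $x_{j-1}-x_j$ is then less than $3q$, so $x_{i+1},\dots,x_{i+2K}$ exist and lie in $(Z,2Z)$. Also $p_{i+1}\ge0$. Equation 20 with $a=i+1$ and $b=a+2K$ gives $|\nabla G|\ge1/\sqrt{2K}$.

Otherwise take $a>i$ with $p_a\ge1$, and let $b>a$ be the first index with $p_b\le1/2$. The values $x_a,\dots,x_{b-1}$ are below $2Z$ and drop by more than $q$ at each step. At most $12K$ of them lie in $(-Z,Z)$. Therefore

$$\sqrt{b-a}\,|\nabla G|\ge\tfrac12+(b-a-12K)_+/K .$$

The first term gives the claim if $b-a\le24K$, and the second gives it otherwise. ∎

From now on $x\in\mathbb R^d$, with $d$ sufficiently large, and $x_j=u_j\cdot x$ for orthonormal vectors $u_j$. The first query is $x=0$.

**Lemma V.** *Let a method be run on $G+X$, where $X\ge0$ is a known function of the query that vanishes at the start. Suppose that $m+2N/q<J/2-1$. Then slack links and directions can be chosen so that either the first $N$ epochs contain more than $m$ setbacks, or all their queries have $x_J=0$.*

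**Proof.** Fix $h_1=q$ and any $u_1$. During stage $j<J$, the data $u_1,h_1,\dots,u_j,h_j$ are fixed. Let $G_j$ consist of the first $j$ summands of Equation 17 plus the constant $(J-j)\phi(0)$.

The adversary keeps a lower bound $h$ for $h_{j+1}$, equal to $q$ when the stage begins. Let $V$ be the least error so far. A query is treated as follows.

1. If $x_j\le h$, answer with $G_j$.
2. If $x_j>h$ and $G_j(x)+X+\psi(x_j-h)>V$, fix $h_{j+1}=h$ and end the stage.
3. Otherwise raise $h$ to $h'=\min\{x_j,2q\}$. If $h'<2q$, answer with $G_j$. If $h'=2q$, fix $h_{j+1}=2q$ and end the stage.

When a stage ends, choose $u_{j+1}$ orthogonal to the earlier directions and to all queries so far, including the current one. Answer the current query with $G_{j+1}$. After $N$ epochs, choose all remaining directions in the same way and set all remaining slack lengths to $2q$.

These answers agree with the completed function. Indeed, at each query the omitted coordinates are zero, $\phi'(0)=0$, and the omitted links have zero value and derivative.

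Case 2 is a setback. In case 3, convexity and $\psi(0)=0$ give

$$\psi(x_j-h)\ge\psi(x_j-h')+\psi(h'-h).$$

So $V$ falls by at least $96(h'-h-1)$. A stage that ends through case 3 within $q/2$ epochs therefore lowers $V$ by at least $48q$. By Equation 18 there are at most $J/2$ such stages.

Every other completed stage contains a setback or more than $q/2$ epochs. With at most $m$ setbacks, at most $J/2+m+2N/q<J-1$ stages are completed. Hence $x_J=0$ at every query. ∎

**Lemma VI.** *Let $\ell\ge1$ be an integer. For every method there is a function $\hat G\ge0$ such that $|\nabla\hat G|\ge1/(10\sqrt3)$ at all queries up to epoch $(J-1)\ell$. It satisfies Equation 19, $\hat G(0)\le24J$, and $-O(1)I\preceq\nabla^2\hat G\preceq O(\ell^2)I$.*

**Proof.** Take quadratic links. Replace each link except the first by

$$\frac{\ell^2}4\sum_{i=1}^\ell(y_{i-1}-y_i)^2,\qquad y_0=x_{j-1}/\sqrt\ell,\quad y_\ell=x_j/\sqrt\ell,$$

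with $\ell-1$ new variables for each link. The bounds on the value and the Hessian are immediate.

Minimizing over the new variables recovers $G$. The minimizer $y^*(x)$ is given by linear interpolation, a linear map of norm at most $\sqrt2$. Thus $\hat G-G$ is a quadratic form in $y-y^*(x)$, and

$$\nabla G=\nabla_x\hat G+(Dy^*)^\top\nabla_y\hat G .$$

In particular, $|\nabla G|\le\sqrt3\,|\nabla\hat G|$.

Order all variables along the chain. If those after position $k$ vanish, the gradient vanishes after position $k+1$. After query $k$, choose direction $k+1$ orthogonal to all earlier directions and to queries $0,\dots,k$. The answer to query $k$ then depends only on directions already chosen, and its coordinates after position $k$ are zero. Since $x_J$ has position $(J-1)\ell+1$, Lemma IV applies. ∎

### Proof of Theorems 1 and 3

**Upper bounds.** Put $A=1/\mu$, $\sigma=\varepsilon/(8c_1)$ and $n_0=\lfloor A/(4\eta c_1)\rfloor$. If $n_0=0$, then $L\lesssim\mu$ and proximal gradient descent suffices. Assume $n_0\ge1$.

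Repeat cycles until one is unsuccessful. This takes at most

$$J_0=\lfloor\mu\Delta/\sigma^2\rfloor+1\asymp\mu\Delta/\varepsilon^2$$

cycles. From the endpoint $\bar x$, take $n_0$ proximal gradient steps, reaching $z$. Put $D'=E(\bar x)-E(z)$.

Equation 13 gives $|z-\bar x|^2\le2\eta n_0D'$, so Equation 14 gives $D'\le2c_1A\sigma^2$. By Equation 13 again, one of these steps reaches a point with

$$\operatorname{dist}(0,\partial E)^2\le\frac{4D'}{\eta n_0}\le64c_1^2\sigma^2=\varepsilon^2 .$$

Assumption 3 gives $n_0\lesssim L/\mu\lesssim\sqrt{L\mu}\,\Delta/\varepsilon^2$.

With monotone steps, a cycle costs $O(\sqrt{L/\mu}+\theta/\mu)$ epochs. This proves the upper bound in Equation 5.

If $m\ge J_0$, use trial steps with $T=\lfloor\min\{m/J_0,\sqrt{L/\mu}\}\rfloor$. There are at most $m$ setbacks, and a cycle costs $O(\sqrt{L/\mu}+L/(\mu T))$ epochs. If $m<J_0$, use proximal gradient descent. This proves the upper bound in Equation 8 for every $\omega$, including the case $m=\infty$.

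The upper bounds in Equation 6 now follow when $\mu\le\theta$. If $\lambda=0$ and $\theta<\mu$, apply Lemma III at most $1+144\theta\Delta/\varepsilon^2$ times. The total cost is $O(\sqrt{L\theta}\,\Delta/\varepsilon^2)$.

**Lower bounds.** Let $F$ be $G$ or $\hat G$. Write $w=(w',w'')\in\mathbb R^{2d}$, start at $w^0=(\gamma,\dots,\gamma)$, and put $a=25\sqrt K\varepsilon$. For a curvature scale $\tau>0$, define

$$C(w)=\frac{a^2}{\tau}\,F\Big(\frac{\tau(w'-w'')}{a\sqrt2}\Big)-\lambda\sum_iw_i .$$

Then $E$ is the first term plus $\lambda\sum_i(f_\gamma(w_i)-w_i)$. The latter is known, nonnegative and zero at $w^0$, so after scaling it serves as $X$ in Lemma V. Its subgradients have no positive coordinate.

The first term has gradient $a(\nabla F,-\nabla F)/\sqrt2$, whose negative part has norm $a|\nabla F|/\sqrt2$. Hence

$$\operatorname{dist}(0,\partial E)\ge a|\nabla F|/\sqrt2 .$$

By Lemmas IV and VI, this exceeds $\varepsilon$ whenever $x_J=0$.

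Let $c>0$ be a small absolute constant. If $\tau\le c\theta$, Equation 19 bounds the variation of $\nabla^2C$ over a distance $t$ by $\theta\min\{1,t/r(\varepsilon)\}$. By concavity this is at most $\omega(t)$, so Assumption 2 holds.

Take $J=\lfloor c'K\bar\mu\Delta/\varepsilon^2\rfloor$, with $c'$ sufficiently small relative to $c$. Assumption 3 ensures $J\ge192K$. In each of the three cases below, $\tau\le c\theta$ and $\tau/(K^2q)=c\bar\mu$. Equation 18 and Lemma VI then give Assumption 1 and

$$E(w^0)-\inf E\le24qJa^2/\tau\le\Delta .$$

*Any number of setbacks.* Take $F=\hat G$, $K=q=1$, $\tau=c\bar\mu$ and $\ell=\lceil\sqrt{L/\bar\mu}\rceil$. Lemma VI gives

$$N(\varepsilon,\infty)\gtrsim J\ell\gtrsim\sqrt{L\bar\mu}\,\Delta/\varepsilon^2 .$$

*No setbacks.* Take slack links with $K=1$, $q=\theta/\bar\mu$ and $\tau=c\theta$. Lemma V gives

$$N(\varepsilon,0)\gtrsim qJ\gtrsim\theta\Delta/\varepsilon^2 .$$

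Together with the first case, this completes Theorem 1.

*At most $m$ setbacks, with $\omega\equiv2L$.* Now $\bar\mu=\mu$. Choose an integer $K\asymp1+m\varepsilon^2/(\mu\Delta)$ large enough that $m\le J/4$. If $K>\sqrt{L/\mu}$, the first case already gives the lower bound in Equation 8. Otherwise take slack links with $q=L/(\mu K^2)\ge1$ and $\tau=cL$. Lemma V gives

$$N(\varepsilon,m)\gtrsim qJ\gtrsim\frac{L\Delta}{K\varepsilon^2}.$$

Together with the first case, this completes Theorem 3. ∎

### Proof of Theorem 2

**Upper bound.** A proximal gradient step from $w^0$ minimizes an upper model of $E$ that is at most $E(z)+L|z-w^0|^2$. It therefore leaves a gap of at most $LR^2$.

For $j=0,1,\dots$, put $\sigma_j=2^{-j}LR$ and $A_j=R/\sigma_j$, and repeat monotone cycles until one is unsuccessful. Equation 14, applied at the minimizer, shows that the gap after stage $j$ is at most $2c_1\sigma_jR$.

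Each successful cycle lowers $E$ by at least $\sigma_jR$, so each stage has $O(1)$ cycles. Stage $j$ therefore costs

$$O\big(\sqrt{LR/\sigma_j}+R/r(\sigma_j)\big)$$

epochs. Both terms grow by a factor of at least $\sqrt2$ from one stage to the next. For any $\sigma\le LR$, a gap $O(\sigma R)$ is thus reached in $O(\sqrt{LR/\sigma}+R/r(\sigma))$ epochs.

Take

$$\sigma=c_2\Big(\frac{LR}{N^2}+\frac RN\,\omega(R/N)\Big).$$

Both $\sqrt{LR/\sigma}$ and $R/r(\sigma)$ are at most $N/\sqrt{c_2}$. The cost is therefore at most $N$ when the absolute constant $c_2$ is large. If $\sigma>LR$, the first step already suffices. This proves Equation 7.

**Lower bound, first term.** Let $\ell=2N$ and consider the classical chain

$$F(x)=\tfrac12\sum_{i=1}^\ell(x_i-x_{i+1}-1)^2,\qquad x_{\ell+1}=0 .$$

Its minimum is zero and its Hessian is at most $4I$. Its sublevel set at $x=0$ lies within $\ell^{3/2}$ of the minimizer.

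Its linear part is $-x_1$, so the choice of directions in Lemma VI applies. It forces $x_i=0$ for $i>N$ at all queries up to epoch $N$, and hence $F\ge N/2$ there. Scaling to curvature $L$ and radius $R$ gives a gap of at least $LR^2/(64N^2)$. The Hessian is constant, so Assumption 2 holds.

**Lower bound, second term.** Put $b=R/(16N)$. For $0\le h\le4N$, consider the one-dimensional loss

$$C_h(w)=c\,\omega(b)\,b^2\big(\psi(x-h)-x\big),\qquad x=w/b,\quad w^0=0 .$$

For a small absolute $c$, it satisfies Assumptions 1 and 2 with $\mu=0$. Its initial sublevel set lies in $[0,R]$.

Run a monotone method on $C_{4N}$. We claim that its queries satisfy $x^k\le2k$ for $k\le N$. Suppose this holds up to some $k<N$. Monotonicity gives $0=x^0\le\dots\le x^k$, so the loss $C_h$ with $h=x^k$ has produced the same answers.

If $x^{k+1}-x^k>2$, the inequality $\psi(t)\ge96(t-1)$ makes the next query a setback for that loss. This is impossible, so the claim follows by induction.

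Since $C_{4N}$ is linear up to $x=4N$, the gap after $N$ epochs is at least

$$2Nc\,\omega(b)\,b^2\gtrsim R^2\omega(R/N)/N .$$

The two lower bounds together match Equation 7. ∎
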